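\documentclass[a4paper,envcountsame]{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\epsilon}
\newcommand{\NP}{\ensuremath{\mathtt{NP}}}
\newcommand{\PPAD}{\ensuremath{\mathtt{PPAD}}}
\newcommand{\ER}{\ensuremath{\exists\mathbb{R}}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{Constrained Approximate Equilibria in Polymatrix Games: A Short Hardness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper concerns approximate equilibria of polymatrix games that must meet a
side constraint. Deligkas, Fearnley, and Savani proved that nine such existence
problems, one for $\eps$-Nash and eight for $\eps$-well-supported equilibria,
are \NP-hard for every $\eps\in(0,1)$, on planar bipartite games of degree~3
with at most 7 strategies per player. In the first part, we give a simpler proof
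of this theorem. It starts from planar 3-colouring, has one kind of player,
obtains soundness for all nine problems from one short lemma, and needs at most
4 strategies. We verify that the eight well-supported problems are in \NP, and
show that the remaining one is \ER-hard on unrestricted games. In the second
part, which is independent, we shorten their approximation scheme for games with
bounded treewidth and logarithmically many actions, for objectives that
decompose monotonically.
\end{abstract}

\section{Introduction}

A \emph{polymatrix game} places its players on the vertices of a graph and a
two-player game on each edge. A player uses the same strategy against all
neighbours and collects the total of the resulting payoffs.

Exact equilibria of these games are hard to compute, and two relaxations are
common. In an \emph{$\eps$-Nash equilibrium} ($\eps$-NE) no player gains more
than $\eps$ by deviating. In an \emph{$\eps$-well-supported Nash equilibrium}
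($\eps$-WSNE) this holds for each pure strategy that is used. For a small
constant $\eps$, even finding an $\eps$-NE is \PPAD-complete~\cite{R15}.

\paragraph{\bf Constrained approximate equilibria.}
Once a constraint is added, every non-trivial $\eps$ becomes hard. Deligkas,
Fearnley, and Savani~\cite[Theorems~6, 9, and~10]{DFS17} showed this for the
nine problems of Table~\ref{tab:problems}, on planar bipartite games of
degree~3. Problem~1 is \NP-hard for all $\eps\in[0,1]$ with 3 strategies per
player. For all $\eps\in(0,1)$, Problems~2--5 are \NP-hard with 4 strategies, and
Problems~6--9 with~7. Their proof uses three games, two kinds of player, and five
lemmas. It starts from the hardness of cubic planar monotone 1-in-3 SAT, which
itself needs an intricate reduction~\cite{MR01}.

\paragraph{\bf Our contribution.}
We reprove all of these hardness results, and lower the 7 to~4. Each player picks
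a colour and is paid in proportion to the number of satisfied incident edges.
For Problems~2--9 there is also a safe strategy Out, as in~\cite{DFS17}.

The main change is to leave slack. In~\cite{DFS17} the intended equilibrium has
regret exactly $\eps$, so nobody can mix, and a further game with duplicated
strategies is needed to create large supports. Here a colour remains playable
when the neighbours put a little probability on Out, so large supports are
already present. Soundness survives because we can read a solution off each
player's \emph{most probable} action. This argument has no cases, and it serves
Problem~1 as well.

One assertion of these three theorems is not reproved. Membership in \NP{} is
claimed in~\cite{DFS17} for all nine problems, with an equilibrium as the
certificate. We prove it for Problems~2--9, and for Problem~1 when
$\eps\in\{0,1\}$. For $0<\eps<1$ we show that Problem~1 on unrestricted games is
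hard for \ER, the class of problems that reduce to the existential theory of the
reals. So that part of the claim would imply $\NP=\ER$. The \NP-hardness proof
does not depend on any of this.

We then revisit the bounded treewidth algorithm of~\cite{DFS17}. Its two phases,
four node types, and two inductions on rounding errors are replaced by one rule
and one exchange argument. We state explicitly a monotonicity assumption on the
objective that is implicit there.

\paragraph{\bf Related work.}
The closest work is~\cite{DFS17}. We take from it the strategy Out, the use of
connectivity to show that everyone plays Out on a ``No'' instance, and the use of
the largest possible welfare in Problem~1. Hardness of constrained exact
equilibria goes back to Gilboa and Zemel~\cite{GZ89} and to Conitzer and
Sandholm~\cite{CS08}, whose reduction also has a default strategy. Graphical
games were treated by Schoenebeck and Vadhan~\cite{SV12} and by Greco and
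Scarcello~\cite{GS09}. Garg et al.~\cite{GMVY} proved \ER-completeness results for
exact equilibria of games with three or more players.

Paying for satisfied edges is the usual device of coordination games (see,
e.g.,~\cite{RS15}), and replacing a vertex by a cycle of copies is a standard way
to reduce degrees. Austrin et al.~\cite{ABC13} used 3-colouring for approximate
pure equilibria of Bayesian games. Dynamic programs over discretised strategies
and payoffs appear in~\cite{OI16,DFS17}. Rounding the payoff of each edge once,
and rounding strategies to a grid, follow Ortiz and Irfan~\cite{OI16}.

\section{Preliminaries}

A polymatrix game has $n$ players, each with at most $m$ pure strategies, which
we also call actions. The neighbours of player $i$ form the set $N(i)$, and for
each $j\in N(i)$ a rational matrix $A_{ij}$ gives the payoffs of $i$ against~$j$.
Under a mixed strategy profile $\sbf=(s_1,\dots,s_n)$, the payoff vector and the
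expected payoff of player $i$ are
\[
\pbf_i(\sbf)=\sum_{j\in N(i)}A_{ij}s_j,\qquad u_i(\sbf)=s_i\cdot\pbf_i(\sbf).
\]
Games are \emph{normalised}: the largest payoff of each player is $1$ and the
smallest is~$0$. Player $i$ \emph{uses} action $a$ if $s_i(a)>0$, and
$\supp(s_i)$ is the set of used actions.

The \emph{regret} of player $i$ is $\max\pbf_i(\sbf)-u_i(\sbf)$, and $\sbf$ is an
$\eps$-NE if no regret exceeds~$\eps$. It is an $\eps$-WSNE if
$\pbf_i(\sbf)_a\ge\max\pbf_i(\sbf)-\eps$ whenever $i$ uses~$a$. Like all numerical
inputs, $\eps$ is rational.

\section{Decision problems for constrained equilibria}

Table~\ref{tab:problems} lists the problems, numbered as in~\cite{DFS17}. All
nine \NP-hardness reductions start from the following classical result.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|l|}
\hline
\textbf{Problem} & \textbf{Object whose existence is to be decided}\\
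\hline\hline
1: Large total payoff & an $\eps$-NE with $\sum_i u_i(\sbf)\ge u$\\
2: Small total payoff & an $\eps$-WSNE with $\sum_i u_i(\sbf)\le u$\\
3: Small payoff & an $\eps$-WSNE with $\min_i u_i(\sbf)\le u$\\
4: Restricted support & an $\eps$-WSNE with $\supp(s_1)\subseteq S$\\
5: Distant equilibria & two $\eps$-WSNE with $\max_{i,a}|s_i(a)-s_i'(a)|\ge d$\\
6: Small largest probability & an $\eps$-WSNE with $\max_a s_1(a)\le p$\\
7: Large total support & an $\eps$-WSNE with $\sum_i|\supp(s_i)|\ge k$\\
8: Large smallest support & an $\eps$-WSNE with $\min_i|\supp(s_i)|\ge k$\\
9: Large support & an $\eps$-WSNE with $|\supp(s_1)|\ge k$\\
\hline
\end{tabular}
\medskip
\caption{The nine problems. The parameter $u$, $S$, $d$, $p$, or $k$ is part of
the input.}
\label{tab:problems}
\end{table}

\begin{theorem}[\cite{GJS76}]
It is \NP-complete to decide whether a planar graph is 3-colourable.
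\end{theorem}

Let $F$ be a planar graph, and call it a ``Yes'' instance if it is 3-colourable.
We may take $F$ to be connected with minimum degree at least~2, since attaching
a triangle at a vertex and joining two components by an edge affect neither
planarity nor the answer.

\paragraph{\bf Construction.}
In a plane drawing of $F$, replace each edge by two parallel curves, and each
vertex by a small circle through the ends of its curves. The ends are the
vertices of a connected, cubic, planar graph~$H$, whose edges are the curves and
the circle arcs. The graph $H$ is also bipartite. Seen from the centre of its
circle, each end is the left or the right one of its pair, and every arc and
every curve joins a left end to a right end.

The players are the $n$ vertices of $H$. The possible actions are the
\emph{colours} $1,2,3$, and Out. Two actions \emph{satisfy} an arc if they are
equal colours, and they satisfy a curve if they are different colours. Thus Out
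satisfies nothing. A \emph{solution} is a choice of colours that satisfies every
edge of~$H$. Solutions are constant on circles, so one exists exactly when $F$ is
a ``Yes'' instance.

Under a profile $\sbf$, the \emph{score} of colour $a$ for player $i$ is
\[
\frac13\sum_{j\in N(i)}\ \Pr_{b\sim s_j}
[\,a\text{ and }b\text{ satisfy the edge }ij\,].
\]

\paragraph{\bf Correctness.}
The next lemma gives soundness for all nine problems. It holds because a colour
that conflicts with the most probable action of a neighbour loses at least
$\frac13\cdot\frac14$ from its score.

\begin{lemma}\label{lem:decode}
If some player uses a colour, and every colour used by any player has score
greater than $\frac{11}{12}$, then $F$ is a ``Yes'' instance.
\end{lemma}

\paragraph{\bf Hardness of Problem 1.}
In the game $G$ only the colours are available, and an edge pays $\frac13$ to
both endpoints if it is satisfied, and $0$ otherwise. This game is normalised, and
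the payoff of a colour is its score. A solution pays $1$ to everyone, so it is an
exact equilibrium with total payoff~$n$. Conversely, in any profile with total
payoff $n$ every used colour has score $1$, and Lemma~\ref{lem:decode} applies.
Taking $u=n$ proves the following.

\begin{theorem}\label{thm:one}
For every $\eps\in[0,1]$, Problem~1 is \NP-hard on cubic planar bipartite games
with 3 pure strategies per player.
\end{theorem}

\paragraph{\bf Hardness of Problems 2--9.}
Given $\eps\in(0,1)$, put
\[
\theta=1-\frac{\eps}{12},\qquad \lambda=\frac{1-\eps}{\theta}<1 .
\]
The game $G'$ has all four actions. On each edge, a player receives $\frac13$ for
playing Out, $\frac\lambda3$ if the edge is satisfied, and $0$ otherwise. In total
Out pays $1$ and a colour pays $\lambda$ times its score, so $G'$ is normalised.
As Out is always a best response and $\lambda\theta=1-\eps$,
\begin{equation}\label{eq:wsne}
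\sbf\text{ is an $\eps$-WSNE of }G'
\iff\text{every used colour has score at least }\theta .
\end{equation}
For a fixed solution, let $\sbf^t$ be the profile in which all players put
probability $t$ on their own colour and $1-t$ on Out.

\begin{lemma}\label{lem:wsne}
The profile in which everyone plays Out is an $\eps$-WSNE of $G'$. If $F$ is a
``No'' instance, there is no other. If $F$ is a ``Yes'' instance, then $\sbf^1$
and $\sbf^\theta$ are $\eps$-WSNE too.
\end{lemma}

The pure profile $\sbf^1$ settles Problems~2--5, and the mixed profile
$\sbf^\theta$ settles Problems~6--9.

\begin{theorem}\label{thm:rest}
For every $\eps\in(0,1)$, Problems~2--9 are \NP-hard on cubic planar bipartite
games with 4 pure strategies per player.
\end{theorem}

\paragraph{\bf Membership in \NP.}
Once supports are fixed, the conditions for an $\eps$-WSNE are linear. This
yields the next lemma, which turns Theorem~\ref{thm:rest} into an
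\NP-completeness result.

\begin{lemma}\label{lem:np}
Problems~2--9 are in \NP, and so is Problem~1 for $\eps\in\{0,1\}$.
\end{lemma}

The conditions for an $\eps$-NE remain quadratic. The following theorem explains
why Theorem~\ref{thm:one} speaks only of hardness.

\begin{theorem}\label{thm:er}
For every $\eps\in(0,1)$, Problem~1 on unrestricted polymatrix games is
\ER-hard. Hence it is not in \NP{} unless $\NP=\ER$.
\end{theorem}

\section{Constrained equilibria in games of bounded treewidth}

This section is independent of the previous one. Fix a bound $w\ge1$ on the
treewidth, and let $\eps\in(0,1]$. A strategy is \emph{$k$-uniform} if its
probabilities are multiples of $1/k$. Each player has at most
$K=\binom{k+m-1}{k}\le m^k$ such strategies.

\paragraph{\bf Tree decompositions.}
For fixed $w$, a tree decomposition with $O(n)$ bags $X_t$ of size at most $w+1$
can be found in linear time~\cite{B96}. We root it, and copy bags so that each
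node has at most two children. Let $V_t$ be the union of the bags in the subtree
of~$t$. Let $Y_t$ be the intersection of $X_t$ with the parent bag (empty at the
root), and put $U_t=V_t\setminus Y_t$. By the definition of a tree decomposition,
all neighbours of $U_t$ lie in $V_t$, and $U_t$ meets no bag outside the subtree
of~$t$.

\paragraph{\bf Separable objectives.}
Call a function $g$ of the profile \emph{separable} if, given any set $U$ of
players and the strategies of $U$ and its neighbours, one can compute in
polynomial time a number $g_U$ such that
\[
g_U(\sbf')\ge g_U(\sbf)\ \Longrightarrow\ g(\sbf')\ge g(\sbf)
\qquad\text{whenever $\sbf$ and $\sbf'$ differ only on $U$.}
\]
A weighted sum of payoffs is separable: let $g_U$ be the contribution of the edges
that meet~$U$. For a \emph{one variable decomposable} constraint
of~\cite{DFS17}, $g$ is defined on subgames, and a function $\mathrm{add}$ gives
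its new value from the old value and the strategy of an added player. If
$\mathrm{add}$ is non-decreasing in the old value, then $g$ is separable, with
$g_U$ its value on the subgame~$U$. This monotonicity is not written
in~\cite{DFS17}, but it is used there when the partial solution of smaller value
is discarded.

\paragraph{\bf Rounding.}
For each player $i$ and action $a$, subtract from row $a$ of every $A_{ij}$ its
minimum, and add the sum of these minima to row $a$ of one of them. The sum is
non-negative by normalisation, so now all entries are non-negative, and
$\pbf_i$ is unchanged.

Let $r_{ij}(s_j)$ be $A_{ij}s_j$ with its entries rounded down to multiples of
$\frac{\eps}{2n}$. Player $i$ is \emph{content} if the regret computed from
$\sum_j r_{ij}(s_j)$, in place of $\pbf_i(\sbf)$, is at most~$\eps$. Rounding lowers
each entry of $\pbf_i(\sbf)$ by an amount in $[0,\eps/2]$, so it changes the regret
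by at most $\eps/2$. Thus everyone is content in an $\eps/2$-NE, and a profile
in which everyone is content is a $1.5\eps$-NE.

\paragraph{\bf The algorithm.}
A \emph{witness} for $t$ assigns $k$-uniform strategies to $V_t$ so that all of
$U_t$ is content. Its \emph{signature} lists, for each $i\in Y_t$, the strategy
$s_i$ and the vector $\sum_{j\in N(i)\cap U_t}r_{ij}(s_j)$.

We compute tables $C(t)$ from the leaves upwards by one rule. Combine, in every
consistent way, a $k$-uniform assignment to $X_t$ with one entry from the table of
each child. Among the combinations that are witnesses, keep for each signature
one with the largest $g_{U_t}$.

\begin{lemma}\label{lem:exchange}
Let $\sbf$ be a $k$-uniform profile in which everyone is content, and let $t$ be a
node. We can change $\sbf$ on $U_t$ alone so that everyone remains content, $g$
does not decrease, and the restriction to $V_t$ lies in $C(t)$.
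\end{lemma}

The root has only the empty signature, and we output its entry.

\begin{theorem}\label{thm:alg}
Let $g$ be separable, and suppose that a game of treewidth at most $w$ has a
$k$-uniform $\eps/2$-NE. The algorithm finds a $k$-uniform $1.5\eps$-NE whose
value under $g$ is at least that of every $k$-uniform $\eps/2$-NE. Its running
time is $K^{w+1}(2n/\eps+1)^{2m(w+1)}$ times a polynomial in $k$ and the input
size.
\end{theorem}

This bound has the form of the one in~\cite[Lemma~12]{DFS17}, with bags of size
$w+1$. A $k$-uniform $\eps$-NE exists whenever
$k\ge8\ln(8mn/\eps)/\eps^2$~\cite{BBP14}, so the choice
$k=\lceil128\ln(8mn/\eps)/\eps^2\rceil$ of~\cite{DFS17} meets the hypothesis. For
sums of payoffs, a grid lets us compare with equilibria that are not
$k$-uniform.

\begin{corollary}\label{cor:linear}
Let $g=\sum_i\alpha_iu_i$ with rational $\alpha_i\in[-1,1]$. In a game of
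treewidth at most $w$, we can find a $1.5\eps$-NE $\sbf$ with
$g(\sbf)\ge g(\sbf')-\eps/6$ for every $\eps/4$-NE $\sbf'$, in time
$(n/\eps)^{O(mw)}$ times a polynomial in the input size. This is a QPTAS when
$m=O(\log n)$.
\end{corollary}

\section{Further work}

We leave two questions. Does Theorem~\ref{thm:er} hold on cubic planar bipartite
games with 3 strategies? For that class and $0<\eps<1$ we have shown
\NP-hardness, but have not decided membership in \NP. Secondly, is there an
equally short proof of Theorem~\ref{thm:rest} with 3 strategies per player?

\appendix

\section{Proof of Lemma~\ref{lem:decode}}

\begin{proof}
Let $c_j$ be a most probable action of player $j$, so $s_j(c_j)\ge\frac14$. If $i$
uses a colour $a$ and $j\in N(i)$, then $a$ and $c_j$ satisfy the edge $ij$, since
otherwise $a$ would have score at most $1-\frac13\cdot\frac14=\frac{11}{12}$. In
particular $c_j$ is a colour, and $j$ uses it. As $H$ is connected, every $c_j$ is
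therefore a colour. Taking $a=c_i$ shows that $(c_j)_j$ is a solution. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:wsne}}

\begin{proof}
We apply~\eqref{eq:wsne}. When everyone plays Out, its condition is vacuous. Any
other $\eps$-WSNE meets the hypothesis of Lemma~\ref{lem:decode}, because
$\theta>\frac{11}{12}$. In $\sbf^t$ every used colour has score $t$, so $\sbf^1$ and
$\sbf^\theta$ are $\eps$-WSNE. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:rest}}

\begin{proof}
We use $G'$ with the following parameters. On a ``Yes'' instance,
Lemma~\ref{lem:wsne} supplies the required equilibria.
\begin{description}
\item[Problems 2 and 3.] Take $u=\lambda n$ and $u=\lambda$, respectively. In
$\sbf^1$ everyone receives~$\lambda$.
\item[Problems 4 and 5.] Take $S=\{1,2,3\}$ and $d=1$. The profile $\sbf^1$ uses
only colours, so it is at distance $1$ from the all-Out profile.
\item[Problem 6.] Take $p=\theta$, the largest probability in $\sbf^\theta$.
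\item[Problems 7, 8, and 9.] Take $k=2n$, $k=2$, and $k=2$, respectively. In
$\sbf^\theta$ everyone uses two actions.
\end{description}
On a ``No'' instance there is just one $\eps$-WSNE, in which everyone plays Out
with probability $1$ and receives~$1$. So all eight answers are negative. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:np}}

\begin{proof}
Guess a set $T_i$ of actions for each player. The profiles with
$\supp(s_i)\subseteq T_i$ and $\pbf_i(\sbf)_a\ge\pbf_i(\sbf)_b-\eps$, for all $i$,
all $a\in T_i$, and all $b$, form a rational polytope. Its points are
$\eps$-WSNE, and each $\eps$-WSNE lies in the polytope of its own supports.

Problems~4 and~6 are now linear programs. So is Problem~5, after guessing two
polytopes and a coordinate with $s_i(a)-s_i'(a)\ge d$. For Problems~7--9, check
the sizes of the $T_i$, and test by linear programming whether
$\min_{i,\,a\in T_i}s_i(a)$ can be positive.

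It is in \NP{} to decide whether a rational polyhedron has a point that satisfies
one weak quadratic inequality with rational coefficients~\cite{V90}. This covers
Problem~2, and Problem~3 after guessing the player. It also covers Problem~1 for
$\eps\in\{0,1\}$, where $\eps$-NE and $\eps$-WSNE coincide. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:er}}

\begin{proof}
It is \ER-complete to decide whether a system of equations of the forms $x=1$,
$x+y=z$, and $xy=1$ has a solution with all variables in
$[\frac12,2]$~\cite[Theorem~7]{AAM18}. We rewrite it using pairs of variables
$x_i,y_i\in[\frac12,2]$, with one inequality per pair:
\begin{equation}\label{eq:system}
c_ix_iy_i\ge L_i\qquad(i=1,\dots,r).
\end{equation}
Here $c_i\in\{-1,0,1\}$, and $L_i$ is affine in the variables of the other pairs,
with $|L_i|\le4$. Each original variable becomes some $y_i$, with inequality
$0\ge0$. An equation $xy=1$ becomes two new pairs with $x_iy_i\ge1$ and
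$-x_jy_j\ge-1$, together with the linear equations $x_i=x_j=x$ and $y_i=y_j=y$.
Each linear equation $L=0$ then becomes two new pairs with $0\ge L$ and $0\ge-L$.

Put $\beta=(1-\eps)/2$ and $\delta=\eps(1-\eps)/10$, so that $4\delta<\beta$ and
$8\delta<\eps$. Each variable is a player with actions $\frac12$ and $2$. Player
$x_i$ also has Out, which is read as $1$ in every $L_j$. At a pure profile, the
payoffs of $x_i$ and $y_i$ are
\[
\begin{cases}
\beta+\delta c_ix_iy_i\ \text{ and }\ 1-\beta-\delta c_ix_iy_i
  &\text{if $x_i$ plays a number,}\\
\beta+\eps+\delta L_i\ \text{ and }\ 0&\text{if $x_i$ plays Out.}
\end{cases}
\]
These are polymatrix payoffs, because $L_i$ is affine. They lie in $[0,1)$, and
their sum is $1$ in the first case and less than $1$ in the second.

To normalise, let $\ell_v\ge0$ and $h_v>0$ be the smallest and largest payoffs of
player~$v$. Attach to $v$ a new leaf player with three actions. They pay the
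leaf $1$, $0$, $0$, and add $0$, $1-h_v$, $-\ell_v$ to the payoff of $v$,
respectively. The game is now normalised. Its total payoff is at most $3r$, with
equality exactly when nobody uses Out and every leaf uses only its first action.

In such a profile, give each variable the mean of its player's action. Every
point of $[\frac12,2]^{2r}$ arises in this way. The leaves have regret $0$, and
each $y_i$ has regret at most $8\delta<\eps$. For $x_i$, Out is a best response,
again since $8\delta<\eps$, so by independence the regret is
$\eps+\delta(L_i-c_ix_iy_i)$. Hence an $\eps$-NE with total payoff at least $3r$
exists if and only if~\eqref{eq:system} has a solution. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:exchange}}

\begin{proof}
By induction, apply the lemma to each child $c$ of $t$ in turn. This changes only
$U_c$, which lies in $U_t$ and is disjoint from $V_{c'}$ for a sibling~$c'$. The
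restriction of the resulting profile to $V_t$ is therefore a witness that the
algorithm considers at~$t$. Replace it by the entry of $C(t)$ with the same
signature.

Only strategies in $U_t$ change, and $g$ does not decrease, by separability. The
players of $U_t$ are content because the entry is a witness. Those of $Y_t$ have
the same rounded payoffs as before, and the others have no neighbour in~$U_t$.
\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
Apply Lemma~\ref{lem:exchange} at the root to any $k$-uniform $\eps/2$-NE. It
shows that the root has an entry, and that this entry has at least the same value.
Everyone is content in it, so it is a $1.5\eps$-NE.

Every payoff in a signature is a multiple of $\frac{\eps}{2n}$ in $[0,1]$. So each
of the at most $K^{w+1}$ assignments to a bag is consistent with at most
$(2n/\eps+1)^{m(w+1)}$ entries of each of at most two children. \qed
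\end{proof}

\section{Proof of Corollary~\ref{cor:linear}}

\begin{proof}
Take $k=\lceil6mn/\eps\rceil$, so that $K\le(e(k+m)/m)^m=(n/\eps)^{O(m)}$. Let
$\sbf'$ be an $\eps/4$-NE; one exists by Nash's theorem. Round each probability up
or down to a multiple of $1/k$, keeping each player's total equal to~$1$. Each
player moves probability mass at most $\tau=\frac{m}{2k}\le\frac{\eps}{12n}$.

The entries of the matrices are non-negative and $\sum_j\max_bA_{ij}(a,b)\le1$,
so the payoff of each action moves by at most $\tau$. Hence expected payoffs move
by at most $2\tau$, regrets by at most $3\tau\le\eps/4$, and $g$ by at most
$2n\tau\le\eps/6$. The rounded profile is a $k$-uniform $\eps/2$-NE, and
Theorem~\ref{thm:alg} applies. \qed
\end{proof}

\end{document}
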